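**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# A Direct Proof of Strong Duality for Proper Efficiency under a Closedness Assumption

**Abstract.** We give a direct proof of the theorem of Sach, Kim, and Lee on strong duality for properly efficient points under a closedness assumption. A bound on the dual trade-offs is read off from the coordinate vectors, so Benson's characterization of proper efficiency is not needed. The convex composite and Wolfe cases are proved under the original hypotheses. The Mond–Weir case is false as printed. We prove it when the invexity hypothesis is imposed at every dual feasible point.

**Key Words.** Vector optimization, proper efficiency, strong duality, closedness assumption.

## 1. Introduction

Let $C\subset R^n$ be a nonempty convex set. Let $f_i$, $i\in I=\{1,\dots,p\}$, and $g_k$, $k\in K=\{1,\dots,m\}$, be real functions on $R^n$. The primal problem is

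$$\text{(VP)}\quad \min\ f(x):=(f_1(x),\dots,f_p(x)),\quad\text{s.t.}\quad x\in S:=\{x\in C: g_k(x)\le0,\ k\in K\}.$$

Inequalities between vectors are componentwise. A point $x^0\in S$ is efficient if no $x\in S$ satisfies $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$. It is properly efficient (Ref. 1) if, in addition, there is $M>0$ with the following property: whenever $x\in S$ and $f_i(x)<f_i(x^0)$, some $j\in I$ satisfies

$$f_i(x^0)-f_i(x)\le M[f_j(x)-f_j(x^0)].\tag{1}$$

For a maximization problem, these definitions are applied to the negative of the objective.

Sach, Kim, and Lee (Ref. 2) showed that proper efficiency need not pass from (VP) to the dual problems of Refs. 3–5. Their Theorem 3.1 asserts that it does pass, under the hypotheses they quote from those works, when a certain cone generated by the dual values is closed. Their proof is written out for one of the three duals. It quotes a multiplier rule and a weak duality theorem from Ref. 3, and Benson's characterization of proper efficiency (Ref. 6) from Ref. 7.

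The trade-off bound comes from the last of these results. Benson's argument, presented in detail in Proposition 3.2 of Ref. 8, takes a sequence with unbounded trade-offs, extracts subsequences on which the relevant indices are constant, rescales, adds correction vectors, and passes to the limit. Our simplification removes this argument. The $p$ coordinate vectors lie outside the closed cone, so they remain outside after a small shift $\varepsilon$, and $1/\varepsilon$ is the required bound. We also prove the multiplier rule, by one separation, and the weak duality inequalities. Thus no theorem of vector optimization is used.

Several ingredients are known. Normalizing by the improved coordinate is part of Benson's argument. The closest earlier argument that we know is Proposition 7 of Weidner (Ref. 9). It places perturbed coordinate vectors in a convex cone whose interior contains $R^p_+\setminus\{0\}$. We apply this device directly to the complement of the given closed cone, so no such convex cone has to be found. The auxiliary objectives in Lemma 3.1 are a classical tool (Refs. 1, 9, 10). Multiplier rules and duality for convex composite multiobjective programs go back to Jeyakumar and Yang (Ref. 11), and our weak duality computations are the usual ones.

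One of the three assertions of Theorem 3.1 of Ref. 2 needs a correction: its Mond–Weir case is false as printed. Section 2 shows this and gives the corrected hypothesis. Section 3 contains the proof of the theorem.

For a set $A$, write

$$\operatorname{cone}A=\{\alpha a:\alpha>0,\ a\in A\},\qquad A^+=\{c:\langle c,a\rangle\ge0\ \text{for all }a\in A\}.$$

We recall two facts of convex analysis from Ref. 12.

**(F1)** A finite convex function on $R^q$ is locally Lipschitz. At each point, its subdifferential is nonempty, compact, and convex, and its directional derivative is the support function of that set (Theorems 10.4 and 23.4).

**(F2)** If $D$ is a closed convex cone and $P$ is a nonempty compact convex set disjoint from $D^+$, then $\max_{a\in P}\langle a,d\rangle<0$ for some $d\in D$. This is strict separation together with $D^{++}=D$ (Corollary 11.4.2 and Theorem 14.1).

## 2. Dual Problems and Counterexamples

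In each dual problem, the variable is $v=(u,\tau,\lambda)\in C\times R^p\times R^m$, with $\tau>0$ and $\lambda\ge0$. We write $\tau f=\sum_i\tau_if_i$ and $\lambda g=\sum_k\lambda_kg_k$. The coordinate vectors of $R^p$ are $e^1,\dots,e^p$, and $e=(1,\dots,1)$. Fix $x^0\in S$, and let $K(x^0)=\{k:g_k(x^0)=0\}$.

For the first dual (Ref. 3), let $f_i=h_i\circ F_i$ and $g_k=l_k\circ G_k$. Here $h_i,l_k:R^q\to R$ are convex, and $F_i,G_k:R^n\to R^q$ are locally Lipschitz and differentiable. Put

$$A_i(u)=F_i'(u)^T\partial h_i(F_i(u)),\qquad B_k(u)=G_k'(u)^T\partial l_k(G_k(u)).$$

The dual problem and its hypotheses are as follows:

$$\begin{aligned}\text{(VD)}\quad\max\ &f(u),\\ \text{s.t.}\ \ &0\in\sum_i\tau_iA_i(u)+\sum_k\lambda_kB_k(u)-(C-u)^+,\\ &\lambda_kg_k(u)\ge0,\quad k\in K.\end{aligned}$$

**(H1)** There is $y\in\operatorname{cone}(C-x^0)$ such that $\langle b,y\rangle<0$ for all $b\in B_k(x^0)$ and $k\in K(x^0)$. Moreover, for each feasible point $(u,\tau,\lambda)$ of (VD), there are $\mu\in C-u$ and positive numbers $\alpha_i,\beta_k$ such that, for all $i$ and $k$,

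$$F_i(x^0)-F_i(u)=\alpha_iF_i'(u)\mu,\qquad G_k(x^0)-G_k(u)=\beta_kG_k'(u)\mu.\tag{2}$$

These are the generalized Slater condition and condition (GRC) of Ref. 2, the latter restricted to the pairs $(x^0,u)$.

For the other two duals, $f_i$ and $g_k$ are differentiable. The Wolfe dual (Ref. 4) and the Mond–Weir dual (Ref. 5) are

$$\begin{aligned}\text{(VD)}'\quad&\max\ f(u)+\lambda g(u)\,e,&&\text{s.t.}\quad(\tau f+\lambda g)'(u)=0,\quad\langle\tau,e\rangle=1;\\ \text{(VD)}''\quad&\max\ f(u),&&\text{s.t.}\quad(\tau f+\lambda g)'(u)=0,\quad\langle\tau,e\rangle=1,\quad\lambda g(u)\ge0.\end{aligned}$$

In Ref. 2, a constraint qualification at a properly efficient point $x^0$ means a condition that guarantees, among other things, the existence of $\tau^0>0$ and $\lambda^0\ge0$ with

$$(\tau^0f+\lambda^0g)'(x^0)=0,\qquad\langle\tau^0,e\rangle=1,\qquad\lambda^0g(x^0)=0.\tag{3}$$

We use the term in this sense for both duals and need only (3). Remark 3.3 derives (3) from the Kuhn–Tucker constraint qualification.

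**(H2)** $C=R^n$, all $f_i$ and $g_k$ are convex, and a constraint qualification holds at $x^0$.

**(H3)** $C$ is open, and a constraint qualification holds at $x^0$. Moreover, for each feasible point $(u,\tau,\lambda)$ of (VD)″, there is $\eta\in R^n$ such that

$$\tau f(x^0)-\tau f(u)\ge(\tau f)'(u)\eta,\tag{4}$$

$$\lambda g(x^0)\le\lambda g(u)\ \Rightarrow\ (\lambda g)'(u)\eta\le0.\tag{5}$$

Conditions (4) and (5) express the invexity of $\tau f$ and the quasiinvexity of $\lambda g$ at $u$, tested at the single point $x^0$.

Hypotheses (H1) and (H2) follow from those of Theorems 2.1 and 2.2 of Ref. 2, respectively. Hypothesis (H3) differs from that of Theorem 2.3 of Ref. 2. There, (4) and (5) are required with every $x\in S$ in place of $x^0$ and with $\eta=\eta(x,u)$, but only at dual feasible points having $\tau=\tau^0$ and $u\in S$. We show that both of these restrictions must be removed.

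Let $Q$ be the feasible set and $\psi$ the objective of the dual under consideration. The closedness assumption of Ref. 2 states that the cone

$$\Gamma:=\operatorname{cone}\big(\psi(Q)-f(x^0)-R^p_+\big)\tag{6}$$

is closed. If some $v\in Q$ has $\psi(v)>f(x^0)$, then $\Gamma$ contains a neighborhood of the origin. In that case $\Gamma=R^p$, and the assumption holds.

**Counterexample 2.1.** Let

$$C=R,\quad f_1(x)=4x^2-3x,\quad f_2(x)=3x-2x^2,\quad g_1(x)=-1,\quad x^0=0.$$

Then $S=R$, and no constraint is active. Since $f_1+f_2=2x^2\ge0$ and $f(0)=0$, the point $x^0$ is properly efficient, with $M=1$. The only feasible point of (VD)″ with $u=0$ is $v^0=(0,(1/2,1/2),0)$, and it satisfies (3). The functions $\tau^0f=x^2$ and $\lambda g$ are convex, so the hypotheses of Theorem 2.3 of Ref. 2 hold with $\eta(x,u)=x-u$.

However, $f_1'(1)=5$ and $f_2'(1)=-1$, so $(1,(1/6,5/6),0)$ is also feasible for (VD)″. Its value is $f(1)=(1,1)>f(x^0)$. Hence $\Gamma=R^2$ is closed, while $v^0$ is not even efficient. This disproves the Mond–Weir case of Theorem 3.1 of Ref. 2 as printed.

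**Counterexample 2.2.** Allowing all $\tau$ but keeping the restriction $u\in S$ is not enough. Let

$$C=R,\quad f_1(x)=f_2(x)=x^3-3x,\quad g_1(x)=-x,\quad x^0=1.$$

The point $x^0$ minimizes both objectives on $S=[0,\infty)$, and (3) holds with $\lambda^0=0$. All the functions are convex on $S$, so the invexity conditions hold on $S$ for all $\tau$ and $\lambda$. Yet $(-1,(1/2,1/2),0)$ is feasible for (VD)″, with value $(2,2)>(-2,-2)=f(x^0)$. Again $\Gamma=R^2$, and no dual feasible point with $u=x^0$ is efficient.

## 3. Sufficient Conditions for Strong Duality

We begin with the multiplier rule, which Ref. 2 quotes from Ref. 3. It is needed only for (VD).

**Lemma 3.1.** If $x^0$ is a properly efficient point of (VP) and (H1) holds, then (VD) has a feasible point of the form $(x^0,\tau^0,\lambda^0)$.

**Proof.** Take $M$ as in (1), and put $\varphi_j=f_1+\dots+f_p+pMf_j$. Given $x\in S$, let $\Delta_j$ be the largest component of $\Delta=f(x)-f(x^0)$. Efficiency gives $\Delta_j\ge0$, and then (1) gives $\Delta_i+M\Delta_j\ge0$ for every $i$. Summing over $i$, we obtain

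$$\max_{j\in I}\,[\varphi_j(x)-\varphi_j(x^0)]\ge0,\qquad x\in S.\tag{7}$$

Write $A_i=A_i(x^0)$, $B_k=B_k(x^0)$, and $P_j=A_1+\dots+A_p+pMA_j$. By (F1) and the differentiability of the inner maps, the directional derivatives of $\varphi_j$ and $g_k$ at $x^0$ are the support functions of $P_j$ and $B_k$. Let $P$ be the convex hull of the sets $P_j$, $j\in I$, and $B_k$, $k\in K(x^0)$. It is compact.

For every $d\in C-x^0$, we have $\max_{a\in P}\langle a,d\rangle\ge0$. Otherwise, for small $t>0$, the point $x^0+td$ would belong to $S$ and violate (7). By homogeneity and continuity, the inequality extends to the closure of $\operatorname{cone}(C-x^0)$. By (F2), there is therefore a point $c\in P\cap(C-x^0)^+$.

Choose nonnegative weights $\theta_j$, $j\in I$, and $\lambda_k^0$, $k\in K(x^0)$, with total sum one, such that

$$c\in\sum_j\theta_jP_j+\sum_{k\in K(x^0)}\lambda_k^0B_k.$$

Some $\theta_j$ is positive, since otherwise the vector $y$ in (H1) would give $\langle c,y\rangle<0$. As each $A_i$ is convex,

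$$\sum_j\theta_jP_j=\sum_i\tau_i^0A_i,\qquad\text{where}\quad\tau_i^0:=pM\theta_i+\sum_j\theta_j>0.\tag{8}$$

Setting $\lambda_k^0=0$ for $k\notin K(x^0)$ gives the required point. □

**Theorem 3.1.** Let $x^0$ be a properly efficient point of (VP). Consider (VD) under (H1), or (VD)′ under (H2), or (VD)″ under (H3), and assume that the corresponding cone $\Gamma$ in (6) is closed. Then the dual problem has a properly efficient point $v^0=(x^0,\tau^0,\lambda^0)$ with $\psi(v^0)=f(x^0)$ and $\lambda^0g(x^0)=0$.

**Proof.** Lemma 3.1 in the first case, and (3) in the other two, give $v^0\in Q$ satisfying both equalities. For $v=(u,\tau,\lambda)\in Q$, write $\delta=\psi(v)-f(x^0)$.

*Step 1: Efficiency.* For each $v\in Q$, we find $w>0$ with $\langle w,\delta\rangle\le0$.

For (VD), choose $a_i\in A_i(u)$ and $b_k\in B_k(u)$ such that $c=\sum_i\tau_ia_i+\sum_k\lambda_kb_k$ lies in $(C-u)^+$. By (2) and the subgradient inequalities for $h_i$ and $l_k$,

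$$0\le\langle c,\mu\rangle\le\sum_i\frac{\tau_i}{\alpha_i}[f_i(x^0)-f_i(u)]+\sum_k\frac{\lambda_k}{\beta_k}[g_k(x^0)-g_k(u)].$$

The last sum is nonpositive, so we take $w_i=\tau_i/\alpha_i$.

For (VD)′, the convex function $L=\tau f+\lambda g$ is stationary at $u$. Hence $\langle\tau,\psi(v)\rangle=L(u)\le L(x^0)\le\tau f(x^0)$, and we take $w=\tau$.

For (VD)″, we have $\lambda g(x^0)\le0\le\lambda g(u)$. By (5), $(\tau f)'(u)\eta=-(\lambda g)'(u)\eta\ge0$. By (4), we may again take $w=\tau$.

Thus $\delta$ never lies in $R^p_+\setminus\{0\}$; that is, $v^0$ is efficient.

*Step 2: The trade-off bound.* By (6), a vector $z$ belongs to $\Gamma$ exactly when $z\le\alpha\delta$ for some $\alpha>0$ and $v\in Q$. Efficiency therefore gives $e^i\notin\Gamma$ for each $i$. Since $\Gamma$ is closed, there is $\varepsilon>0$ such that

$$e^i-\varepsilon e\notin\Gamma,\qquad i\in I.\tag{9}$$

Let $v\in Q$ and $\delta_i>0$. By (9), the inequality $e^i-\varepsilon e\le\delta/\delta_i$ fails in some coordinate $j$. It holds in coordinate $i$, so $j\ne i$ and $\delta_j/\delta_i<-\varepsilon$. In other words,

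$$0<\psi_i(v)-\psi_i(v^0)<\varepsilon^{-1}[\psi_j(v^0)-\psi_j(v)].$$

Hence $v^0$ is properly efficient, with constant $1/\varepsilon$. □

**Remark 3.1.** Step 2 uses only efficiency and closedness. Consequently, under the Mond–Weir hypotheses exactly as printed in Theorem 3.1 of Ref. 2, the point $v^0$ is properly efficient if and only if it is efficient. A failure of efficiency, as in Section 2, is thus the only way in which the printed assertion can fail.

**Remark 3.2.** Closedness enters only through the weaker condition that no $e^i$ lies in the closure of $\Gamma$. This condition is also necessary for the conclusion. Indeed, let $v^0$ be properly efficient with constant $M$ and value $f(x^0)$, and let $z\in\Gamma$ have $z_i>0$. Then $z\le\alpha\delta$ with $\delta_i>0$, so $z_i+Mz_j\le\alpha(\delta_i+M\delta_j)\le0$ for some $j\ne i$. This is impossible for $z$ near $e^i$.

**Remark 3.3.** For completeness, we recover Geoffrion's result (Ref. 1) that the Kuhn–Tucker constraint qualification at a properly efficient point yields (3). Under that qualification, each $d$ with $g_k'(x^0)d\le0$, $k\in K(x^0)$, is a positive multiple of the initial velocity of an arc in $S$ starting at $x^0$. Inequality (7) depends only on proper efficiency. It shows that no such $d$ has $\varphi_j'(x^0)d<0$ for all $j$. Motzkin's theorem of the alternative (Ref. 13) then gives $\theta\ge0$, $\theta\ne0$, and $\lambda^0_k\ge0$ with

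$$\sum_j\theta_j\varphi_j'(x^0)+\sum_{k\in K(x^0)}\lambda_k^0g_k'(x^0)=0.$$

Define $\tau^0$ as in (8), set the remaining $\lambda_k^0$ equal to zero, and divide both vectors by $\langle\tau^0,e\rangle$. This gives (3).
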